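# Crowded Waterfalls: Learning to Sell to Any Number of Ad Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher who sells ads through a waterfall must learn an order of $K$ ad networks and a price for each. Known regret bounds for this problem grow polynomially in $K$. We show that the dependence on $K$ can be removed. Suppose that each network's valuation falls within $x$ of its own unknown maximum with probability $\Omega(x^\beta)$. Then the minimax $n$-step regret, over all numbers of networks, is $n^{1-1/\max\{\beta,3\}}$ up to factors polylogarithmic in $n$. In particular, if densities are bounded below on their supports, any number of different networks can be learned at the rate $n^{2/3}$ of a single one. For valuations with a monotone hazard rate, the corresponding minimax regret is $\Theta(n/\log n)$.

## 1 Introduction

In a *waterfall*, a publisher calls ad networks one after another, quotes each a price, and sells her ad slot to the first one that accepts. She has two ways to deal with a large market.

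- She can price each network individually. This earns the most, but there is one demand curve to learn per network.
- She can *aggregate* networks and quote one price to a whole group. There is less to learn, but the price may suit few members of the group.

Kveton et al. [9] introduced the problem of learning a waterfall online, and observed this tension in their experiments. For continuous prices, their regret bound is $\tilde O(Kn^{3/4})$ with $K$ networks and $n$ steps. The later bounds that we know for non-identical buyers are also polynomial in $K$, and say nothing once $K\ge n$.

We ask whether the cost of learning has to keep growing with the number of networks, when the benchmark is the best waterfall with individual prices. The answer depends on how often a network values the slot nearly as highly as it ever does.

- We propose an algorithm, `TieredUCB`, that decides online which networks to aggregate. For valuations with tail exponent $\beta$, its regret is $\tilde O(n^{2/3}+n^{1-1/\beta})$. The bound does not depend on $K$, even logarithmically.
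- We prove that both terms are necessary. So the number of networks affects the minimax exponent exactly when $\beta>3$. With no assumption on valuations, the minimax regret is linear.
- We show that a monotone hazard rate, which implies no uniform tail bound of this kind, still permits learning with any number of networks. The optimal regret is then $\Theta(n/\log n)$.

The main idea is that a crowd of networks at similar prices can insure the sale. A small random part of the crowd, offered a discount, buys almost surely. Pricing errors on the rest of the crowd then cost little.

## 2 Selling in a Crowded Waterfall

There are $K$ ad networks with independent valuations $v_a\in[0,1]$. Network $a$ accepts price $p$ with probability $w(a,p)=P(v_a\ge p)$. A pair $(a,p)$ is an *item*. An *action* $A$ is an order $a_1,\dots,a_K$ of the networks together with prices $p_1,\dots,p_K\in[0,1]$. Its expected revenue under acceptance probabilities $u$ is

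$$f(A,u)=\sum_{i}\Big[\prod_{j<i}(1-u(a_j,p_j))\Big]u(a_i,p_i)\,p_i .$$

Let $f^*=\sup_A f(A,w)$. An action is *sorted* if its prices are non-increasing. A sorted action earns the highest price that would be accepted, and no other order earns more. Two consequences are used throughout:

- For sorted $A$, the revenue $f(A,u)$ is non-decreasing in $u$.
- Rounding its prices down to multiples of $1/M$ loses at most $1/M$.

### 2.1 Tails

Let $b_a$, the *top* of network $a$, be the largest point in the support of $v_a$. For $\kappa\in(0,1]$ and $\beta\ge1$, an instance has *$(\kappa,\beta)$-tails* if

$$P(v_a\ge b_a-x)\ge\kappa x^\beta\qquad\text{for all } a\in[K],\ x\in[0,1].\tag{1}$$

The tops are unknown and may all differ. We assume no smoothness or concavity.

Condition (1) holds with $\beta=1$ if the support is an interval on which the density is at least $\kappa$. It also does if the top is an atom of mass at least $\kappa$. The distributions $\mathrm{Beta}(5,2)$ and $\mathrm{Beta}(2,5)$ used in [9] satisfy it with $\kappa=1$ and with $\beta=2$ and $\beta=5$, respectively.

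An instance has a *monotone hazard rate* (MHR) if each $w(a,\cdot)$ is log-concave on $[0,1]$.

### 2.2 Oracles

A *$\gamma$-approximation oracle* takes weights $u$ on a finite set of items. It returns a sorted action whose value $f(A,u)$ is at least $\gamma$ times the maximum. Exact optimization is NP-hard [15], but polynomial-time oracles exist for every fixed $\gamma<1$ [4]. Our minimax statements use $\gamma=1$.

## 3 Crowded Waterfall Bandit

In each of $n$ steps, the publisher chooses an action $A_t$ and fresh valuations are drawn. She observes only which network bought the slot, if any. Her *regret* is

$$R(n)=nf^*-\mathbb E\Big[\sum_{t=1}^n f(A_t,w)\Big].$$

We seek bounds on $R(n)$ that hold for all $K$ at once.

**Naive solutions.** Trying each network separately takes $K$ steps. Keeping a random subset fails when only one network is valuable.

Any fixed aggregation fails too. Suppose that one group contains a network with valuation $1/2$ and a network with valuation uniform on $\{0,1\}$, and that all other valuations are zero. Individual prices earn $3/4$, while a common price earns at most $1/2$. The publisher must therefore discover which networks deserve their own prices.

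## 4 `TieredUCB` Algorithm

Let $\bar\beta=\max\{\beta,3\}$ and $M=\lfloor(\kappa n)^{1/\bar\beta}\rfloor$, so that $M^3\le n$. We assume $M\ge4$, since our bound is trivial otherwise. Let $L=\lceil6\ln n\rceil$.

The algorithm measures money in *ticks* of size $1/M$ and quotes integer prices. Let $B_a=\lfloor Mb_a\rfloor$. Network $a$ never accepts more than $B_a$ ticks. For $j\in\{1,\dots,M\}$ we have $\kappa(j/M)^\beta\ge\kappa j^3/M^{\bar\beta}\ge j^3/n$. Hence

$$P(a\text{ accepts }p\text{ ticks})\ge(B_a-p)^3/n\qquad\text{for integers }0\le p\le B_a.\tag{2}$$

The algorithm maintains a price interval $[\ell,h]$ and divides the networks into three tiers:

- The *head* $H$ is priced individually, above $h$.
- The *pool* $P$ is quoted one common price inside the interval.
- The *reserve* $F$ is quoted $\ell$.

Each head network has a price cap $h_a>h$. Head prices are chosen as if the publisher were guaranteed $h$ whenever the head does not buy. Formally, in the *head problem*, item $e=(a,p)$ with $1\le p\le h_a-h$ means quoting $h+p$, and its reward is $p$. We write $w(e)$ for its acceptance probability. Actions are sorted and may leave networks out.

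If item $e$ has been observed $T$ times in the current stage, with acceptance frequency $\hat w$, its upper confidence bound is

$$U_t(e)=\min\Big\{1,\ \hat w+2\sqrt{\hat w(1-\hat w)\lambda_t(e)}+4\lambda_t(e)\Big\},\qquad\lambda_t(e)=\frac{L}{\max\{T,1\}},$$

with $U_t(e)=1$ when $T=0$.

> **Algorithm 1: `TieredUCB`.** Set $\ell=0$, $h=M$, $P=[K]$ and $H=F=\emptyset$. Repeat the following *stage* until $n$ steps have passed.
>
> 1. Set $d=\lfloor(h-\ell)/4\rfloor$, $\tau=\lceil Ln/d^3\rceil$ and $S=\emptyset$. Reset the head statistics.
> 2. While $|S|<d\tau$ and fewer than $\tau$ probes have failed in this stage:
>    - Call the head, using the oracle's action for $U_t$. Then call $P\setminus S$ at price $\ell+2d$. Then call all other networks at price $\ell$.
>    - Update the statistics of the observed head items.
>    - If the head did not buy, the step is a *probe*. If a network in $P\setminus S$ bought, add it to $S$. Otherwise the probe *fails*.
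> 3. If $|S|=d\tau$, the stage is *crowded*. Move a uniformly random set of $\tau$ members of $S$ from $P$ to $F$. Set $\ell\leftarrow\ell+d$.
> 4. Otherwise the stage is *sparse*. Move $S$ from $P$ to $H$, with caps $h_a=h$. Set $h\leftarrow\ell+3d$.

We always have $d\ge1$. Indeed, a stage with $d=1$ has $\tau>n$ and never ends, and a stage with $d\ge2$ leaves $h-\ell\ge6$. Every head network has bought at least once, so the oracle sees at most $n$ networks.

## 5 Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every $K$ and every instance with $(\kappa,\beta)$-tails, `TieredUCB` with a $\gamma$-approximation oracle satisfies*

$$R(n)\le2(1-\gamma)\,nf^*+C\,n\,(\kappa n)^{-1/\max\{\beta,3\}}\ln^7n .$$

*Proof outline.* The full proof is in Appendix A. It shows that the average loss per step is polylogarithmically many ticks.

The stages run a binary search for the price at which the market becomes crowded. A stage has $O(Ln/d^2)$ probes, and the reserve limits the loss in each to $O(d)$ ticks. The reserve is cheap because it takes a $1/d$ fraction of a group whose tops are within $O(d)$ ticks of $\ell$.

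The head can still have nearly $n$ networks, so a bound that only counts items is too weak. We use the following property of the head problem instead. Here $\tilde B_a=B_a-h$ and $\Phi(z)=\sum_{a\in H}(\tilde B_a-z+1)_+^2$.

**Lemma 1.** *Suppose that $B_a\le h_a$ for all $a\in H$. Let $Y$ be the random reward of a head action whose expected reward is $\Delta$ below the optimum. Then, for every integer $z\ge1$ with $\Phi(z)>0$,*

$$\mathbb E(z-Y)_+\le\Delta+3+\frac{2Ln}{\Phi(z)}.$$

So wherever there are many items to learn, a good action has little to lose from a rejection. The two effects cancel in a weighted Cauchy–Schwarz inequality, which bounds the head's regret in terms of its own square root.

The next theorem shows that the exponent in Theorem 1 is optimal. It is proved in Appendix B.

**Theorem 2.** *For every algorithm and every $n$, there is*

1. *an instance with $(\kappa,\beta)$-tails and $K=n+1$ on which $R(n)\ge n\min\{1,(50\kappa n)^{-1/\beta}\}/1250$;*
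2. *an instance with $(\kappa,\beta)$-tails and $K=1$ on which $R(n)\ge n^{2/3}/576$;*
3. *an MHR instance with $K=n+1$ on which $R(n)\ge n/(1250\ln(50n))$.*

The last bound is attained by a simpler algorithm, given in Appendix C.

**Theorem 3.** *There is an algorithm with $R(n)=O(n/\log n)$ on all MHR instances, uniformly in $K$.*

Together, the theorems determine the minimax regret over all $K$. In the table, $\kappa$ is fixed. The last row follows by letting $\kappa\to0$ in Theorem 2.

| Valuations | Minimax regret |
|---|---|
| $(\kappa,\beta)$-tails with $\beta\le3$ | $\tilde\Theta(n^{2/3})$ |
| $(\kappa,\beta)$-tails with $\beta>3$ | $\tilde\Theta(n^{1-1/\beta})$ |
| MHR | $\Theta(n/\log n)$ |
| Arbitrary | $\Theta(n)$ |

Theorem 1 also bounds the scaled regret of [9], with scaling factor $2\gamma-1$. So any fixed fraction of $f^*$ below one can be learned with a polynomial-time oracle, with the same additive term.

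## 6 Related Work

Waterfalls are sequential posted-price mechanisms, which were studied with known distributions in [4, 5]. Our learning model is that of Kveton et al. [9]. Singla and Wang [12] obtain $\tilde O(\mathrm{poly}(K)\,n^{2/3})$ regret for a fixed order, and $\tilde O(\mathrm{poly}(K)\sqrt n)$ for regular valuations. Hu and Ghuge [6] obtain $\tilde O(\sqrt{Kn})$ regret for monotone stochastic problems under semi-bandit feedback.

Jin et al. [7] study learning posted prices from samples of independent valuations. They show that the sample complexity is independent of the number of buyers for welfare, but not for revenue. We give conditions under which revenue can be learned independently of that number, from acceptances alone.

For one buyer, the rate $n^{2/3}$ is due to Kleinberg and Leighton [8]. Part 2 of Theorem 2 is their construction, which we repeat to verify (1).

Tail exponents also govern bandits with infinitely many arms [3, 14]. There the assumption makes good arms common, so subsampling works. Condition (1) restricts each network separately, and allows one valuable network among arbitrarily many worthless ones.

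Our confidence bounds are of the type in [1]. Variance-aware analyses were developed for reinforcement learning in [2], and for cascading and triggered feedback in [11, 13]. Their bounds grow with the number of parameters, and Lemma 1 is what removes that growth here. Liu et al. [10] separate a few important variables from many small ones in optimal stopping with known distributions. Our head and pool are a learned split of a similar kind.

## 7 Conclusions

A publisher can compete with individual prices for all ad networks while pricing only some of them individually. When the tail exponent is at most three, her worst-case regret with any number of networks is within logarithmic factors of that with one.

We did not optimize constants or logarithms, so our bounds are informative only for large $n$. `TieredUCB` needs $\kappa$ and $\beta$ to choose its tick size, and we do not know the cost of adapting to them. Our MHR lower bound uses atoms, and we leave the rate for log-concave densities open.

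## A Appendix: Proof of Theorem 1

All amounts are in ticks. We use $n\ge M^3\ge64$ and $e^{-L}\le n^{-6}$.

### A.1 The head problem

Fix a stage and condition on the history before it. Assume that $B_a\le h_a$ for all $a\in H$. Let $f_H^*$ be the optimal expected reward of the head problem, and let

$$D=\sum_{a\in H}(h_a-h)^2\le nM^2 .$$

**Proof of Lemma 1.** Let $j=\lceil Ln/\Phi(z)\rceil$. If $j\ge z$, the claim follows from $(z-Y)_+\le j$.

Otherwise, modify the action at random. Independently for each $a$ with $\tilde B_a\ge z$, *discount* $a$ with probability $j/(\tilde B_a-z+j)$, by giving it the item $(a,z-j)$ in place of its current item, if any. Sort the resulting action. It is feasible, so its reward $Y'$ satisfies $\mathbb EY'\le f_H^*$.

Let $\mathcal E$ be the event that some discounted network would accept. By (2) and independence,

$$P(\mathcal E^c)\le\exp\Big(-\sum_{a:\tilde B_a\ge z}\frac{j(\tilde B_a-z+j)^2}{n}\Big)\le e^{-j\Phi(z)/n}\le e^{-L}.$$

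Evaluate both actions on the same valuations. On $\mathcal E$ we have $Y'\ge\max\{Y,z-j\}$, unless the buyer $a$ of the original action was discounted. In that case the inequality fails by at most $\tilde B_a-z+j$. Discounts are independent of valuations, so this case costs at most $j$ in expectation. Therefore

$$f_H^*\ge\mathbb E\max\{Y,z-j\}-j-Me^{-L}\ge\mathbb EY+\mathbb E(z-Y)_+-2j-1 .$$

The lemma follows from $j\le1+Ln/\Phi(z)$. ∎

Call item $(a,p)$ *live* if $p\le\tilde B_a$. Other items are never accepted. Let $k(z)$ be the number of live items with $p=z$, and let $I(z)=\sum_a(\tilde B_a-z+1)_+$ be the number with $p\ge z$. Then

$$k(z)=I(z)-I(z+1),\qquad I(z)\le\Phi(z)-\Phi(z+1),\qquad I(1)\le\Phi(1)\le D.$$

A non-increasing sequence of non-negative integers with $x_1\ge1$ satisfies $\sum_{z:x_z>0}(x_z-x_{z+1})/x_z\le1+\ln x_1$. So, summing over $z\ge1$ with $I(z)>0$,

$$\sum_z\frac{k(z)}{I(z)}\le L,\qquad\sum_z\frac{I(z)}{\Phi(z)}\le L,\qquad\sum_zI(z)\le D.\tag{3}$$

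Consider a head action with items $e_i=(a_i,p_i)$. Write $w_i=w(e_i)$ and $\sigma_i^2=w_i(1-w_i)$. Let $r_i=\prod_{j<i}(1-w_j)$ be the probability that $e_i$ is observed. Let $V_i(u)$ be the value of the suffix $e_i,e_{i+1},\dots$ under weights $u$. The cost of a rejection at position $i$ is

$$\mu_i=p_i-V_{i+1}(w)\in[0,p_i].$$

**Lemma 2.** *A head action with gap $\Delta$ satisfies*

$$\sum_ir_i\sigma_i^2\mu_i^2I(p_i)\le2LD(\Delta+3)+5L^3n .$$

*Proof.* Let $W=2\sum_{z\ge1}(z-Y)_+I(z)$. Since $I$ is non-increasing, $(p-Y)_+^2I(p)\le W$ for every $p$. By Lemma 1 and (3),

$$\mathbb EW\le2D(\Delta+3)+4L^2n .$$

Let $\mathcal G_i$ be the event that $e_1,\dots,e_i$ are all rejected. It has probability $r_i(1-w_i)$. Given $\mathcal G_i$, the variable $p_i-Y$ is non-negative with mean $\mu_i$. By Jensen's inequality,

$$r_i\sigma_i^2\mu_i^2I(p_i)\le w_i\,\mathbb E\big[\mathbf 1\{\mathcal G_i\}(p_i-Y)^2I(p_i)\big]\le w_i\,\mathbb E\big[\mathbf 1\{\mathcal G_i\}W\big].$$

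So the sum in the lemma is at most $\mathbb E[ZW]$, where $Z=\sum_iw_i\mathbf 1\{\mathcal G_i\}$.

The event $Z>L$ requires the rejection of a prefix of total weight above $L$, so its probability is at most $e^{-L}$. Also $Z\le n$ and $W\le2MD\le2n^2$. Thus $\mathbb E[ZW]\le L\,\mathbb EW+1$, which proves the claim. ∎

**Lemma 3.** *Let $N\le n$ be the length of the stage, and let $\Delta_t$ be the gap of the head action in its $t$-th step. Then*

$$R_H:=\mathbb E\sum_{t\le N}\Delta_t\le2(1-\gamma)f_H^*\,\mathbb EN+48L^4(D+n).$$

*Proof.* Whether a network is called in a step is independent of its valuation in that step. So the successive observations of an item are i.i.d.

There are at most $n^2$ items. By Bernstein's inequality, with probability at least $1-2n^3e^{-L}$, every item at every sample size satisfies

$$|\hat w-w|\le\sqrt{2\sigma^2\lambda}+\lambda .$$

On this event, $|\hat w(1-\hat w)-\sigma^2|\le|\hat w-w|\le\sigma^2/2+2\lambda$. Substituting into the definition of $U_t$ gives

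$$0\le U_t-w\le4\sigma\sqrt{\lambda_t}+8\lambda_t,\tag{4}$$

which also holds for unobserved items. The complementary event adds at most $1$ to $R_H$.

Assume (4), and write $U=U_t$. By monotonicity and the oracle's guarantee, the chosen action has $V_1(U)\ge\gamma f_H^*$. Moreover,

$$V_i(U)-V_i(w)=(U(e_i)-w_i)\big(p_i-V_{i+1}(U)\big)+(1-w_i)\big(V_{i+1}(U)-V_{i+1}(w)\big),$$

and $p_i-V_{i+1}(U)\le\mu_i$. Unrolling the recursion yields

$$\Delta_t\le(1-\gamma)f_H^*+8\sum_ir_ip_i\lambda_t(e_i)+4\sum_ir_i\mu_i\sigma_i\sqrt{\lambda_t(e_i)}.\tag{5}$$

We sum (5) over $t\le N$ and take expectations. The event $t\le N$ is determined before step $t$, and $r_i$ is the conditional probability of observing $e_i$. For a fixed item $e$, the sum of $\lambda_t(e)$ over the steps in which it is observed is at most $L(2+\ln n)\le L^2$. The rewards $p$ of all items add up to at most $D$. So the second term of (5) contributes at most $8L^2D$.

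Only live items contribute to the third term. By (3),

$$\mathbb E\sum_{t\le N}\sum_{i\text{ live}}\frac{r_i\lambda_t(e_i)}{I(p_i)}\le L^2\sum_z\frac{k(z)}{I(z)}\le L^3 .$$

By the Cauchy–Schwarz inequality and Lemma 2, the third term contributes at most

$$4\sqrt{L^3\big(2LD(R_H+3n)+5L^3n^2\big)}\le\frac{R_H+3n}{2}+16L^4D+9L^3n .$$

Collecting terms and solving for $R_H$ proves the lemma. ∎

### A.2 The stages

**Sizes.** In every stage, $h-\ell\le7d$ and $\tau\le2Ln/d^3$. The intervals $[\ell,h]$ are nested, and each is at most $6/7$ as long as the previous one. So there are at most $L$ stages.

A sparse stage adds fewer than $d\tau\le2Ln/d^2$ networks to the head. Each of them has $h_a-h\le7d$ from then on, where $d$ is the parameter of that stage. Hence $D\le98L^2n$ throughout.

**No valuable network stays in the pool.** Call a stage *valid* if, at its start and at the start of all earlier stages, $B_a\le h$ on $P$ and $B_a\le h_a$ on $H$. The first stage is valid. Validity is lost only if a sparse stage ends with $G\not\subseteq S$, where

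$$G=\{a\in P:B_a\ge\ell+3d\}.$$

At the start of the stage, fix $G'\subseteq G$ of size $\min\{|G|,d\tau\}$. A sparse stage has $|S|<d\tau$, so $G\not\subseteq S$ implies $G'\not\subseteq S$. Then some member of $G'$ has rejected its first $\tau$ offers of $\ell+2d$.

By (2), this has probability at most $d\tau(1-d^3/n)^\tau\le2Lne^{-L}$. So all stages are valid except with probability $2L^2ne^{-L}$, and invalid stages cost $O(1)$ in expectation.

**The head problem nearly attains the benchmark.** Fix an optimal sorted action with integer prices $p_a^*$. Its revenue is $g^*\ge Mf^*-1$. Let $\pi_a$ be the probability that $a$ buys under this action. Define

$$\Lambda=\sum_{\text{crowded stages}}(h-\ell)\sum_{a\text{ moved to }F}\pi_a ,$$

where $h-\ell$ is taken at the start of the stage. Each member of $S$ is moved with probability $1/d$, and $\sum_a\pi_a\le1$. Hence $\mathbb E\Lambda\le7L$.

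In a valid stage,

$$g^*\le h+\sum_a\pi_a(p_a^*-h)_+\le h+f_H^*+\Lambda.\tag{6}$$

For the second inequality, note that $\pi_a>0$ implies $p_a^*\le B_a$, and consider the three tiers.

- The pool terms vanish.
- The head networks with non-zero terms form a feasible head action, in which each buys with probability at least $\pi_a$. Their terms sum to at most $f_H^*$.
- For a reserve network, $p_a^*-h$ is at most the length of the interval in the stage that moved it. The reserve terms sum to at most $\Lambda$.

**The guarantee of $h$ is nearly met.** Let $Y_t$ be the reward of the head problem in step $t$. If the head buys, the actual revenue is $h+Y_t$. Otherwise the step is a probe and $Y_t=0$.

If $\ell>0$, consider the last crowded stage, with parameters $d'$ and $\tau'$. It reserved $\tau'$ networks that had accepted $\ell+d'$. By (2), they all reject $\ell$ with probability at most $(1-d'^3/n)^{\tau'}\le e^{-L}$. Outside this event, a probe earns at least $\ell$. The same is trivially true if $\ell=0$.

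A stage has at most $2d\tau$ probes, and $2d\tau(h-\ell)\le28Ln$. So the expected total revenue is below $\mathbb E\sum_t(h+Y_t)$ by at most $28L^2n+1$.

**Total.** We combine these bounds with (6) and Lemma 3. Since $f_H^*\le Mf^*$ and the stage lengths add up to $n$,

$$M\,R(n)\le2(1-\gamma)nMf^*+L\cdot48L^4(98L^2n+n)+28L^2n+7Ln+n+O(1).$$

Dividing by $M\ge(\kappa n)^{1/\bar\beta}/2$ proves Theorem 1. ∎

## B Appendix: Proof of Theorem 2

**Parts 1 and 3.** Let $\eta=1/50$, $\theta=\eta/n$ and $\delta\in(0,1]$. Let $X\in[0,1]$ be a random variable with

$$P(X\ge1-\delta+s\delta)=\theta e^{1-s}\qquad\text{for }0<s\le1 .$$

Network $0$ has the constant valuation $1-\delta$. Each of the networks $1,\dots,n$ is independently made *high* or *low* with equal probability, once and for all. The valuation of a high network is distributed as $X$. That of a low network is distributed as $\min\{X,1-\delta/2\}$.

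- For part 1, let $\delta=\min\{1,(\theta/\kappa)^{1/\beta}\}$ and put the remaining mass of $X$ at $1-\delta$. Each valuation lies within $\delta$ of its top and has an atom of mass at least $\theta\ge\kappa\delta^\beta$ there. So (1) holds.
- For part 3, let $\delta=1/\ln(1/\theta)$ and $P(X\ge p)=\theta^p$ on $[0,1]$. This agrees with the display above, and the instance is MHR.

Define the *gain* of an item as $g_a(p)=(p-1+\delta)_+w(a,p)$. Every action has expected revenue at most $1-\delta+\sum_{a\ge1}g_a(p_a)$.

At $p=1-\delta+s\delta$, a high network has gain $\delta\theta se^{1-s}$, which increases on $[0,1]$. A low network has the same gain for $s\le1/2$, and zero gain beyond. So the best gain $g_a^*$ is $\delta\theta$ for a high network and $\delta\theta\sqrt e/2$ for a low one.

Call a price *wrong* if it is at most $1-\delta/2$ for a high network, or above $1-\delta/2$ for a low one. A wrong price has gain at most $g_a^*-\delta\theta/6$.

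Consider the action that quotes each network its best price and ends with network $0$ at $1-\delta$. It reaches each network with probability at least $1-2\eta$. Since $\sum_ag_a^*\le\delta\eta$,

$$f^*\ge1-\delta+\sum_ag_a^*-2\delta\eta^2 .$$

Now couple two runs of the algorithm that differ only in the type of network $a$. They coincide unless one of its $n$ draws of $X$ exceeds $1-\delta/2$, which has probability at most $2\eta$. When they coincide, the price of $a$ in any given step is wrong in exactly one of them. So this price is wrong with probability at least $(1-2\eta)/2=0.48$.

Averaged over types, the regret per step is therefore at least

$$0.48\,\delta\eta/6-2\delta\eta^2=\delta/1250 .$$

Some assignment of types has total regret at least $n\delta/1250$.

**Part 2.** Let $m=6\lceil n^{1/3}\rceil$, $\epsilon=1/(8m)$ and $q_j=(m+j)/(2m)$. The base valuation is supported on $q_0,\dots,q_m$, with $P(v\ge q_j)=1/(2q_j)$. No price earns more than $1/2$, and every atom has mass at least $1/(4m)$.

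For $m/2<j\le m$, instance $j$ moves mass $\epsilon$ from $q_{j-1}$ to $q_j$. Its valuation lies in $[1/2,1]$ and equals $1$ with probability at least $1/2$, so (1) holds. Only prices in $(q_{j-1},q_j]$ are affected, and every other price has regret at least $\epsilon/2$.

Let $N_j$ count the offers in this interval. Under the base distribution, some $j$ has $\mathbb EN_j\le2n/m\le n/3$. Each such offer contributes at most $5\epsilon^2$ to the KL divergence from the base instance to instance $j$, because both acceptance probabilities lie in $[1/2,11/16]$. The total divergence is at most $10n\epsilon^2/m<0.001$.

By Pinsker's inequality, $\mathbb EN_j\le2n/3$ in instance $j$. Its regret is at least $n\epsilon/6\ge n^{2/3}/576$. ∎

## C Appendix: Proof of Theorem 3

Log-concavity and $w(a,0)=1$ give $w(a,p)\ge w(a,q)^{p/q}$ for $0<p\le q\le1$. Hence, for $0<p\le p+s\le1$,

$$w(a,p+s)\le w(a,p)^{1+s},\qquad w(a,p)\ge w(a,p+s)^{1-s}.\tag{7}$$

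We may assume that $n$ is large. In this appendix, $N=\lceil n^{1/4}\rceil$ and $M=\lfloor\ln N\rfloor$. Ticks have size $1/M$, and $w_a(j)=w(a,j/M)$. The algorithm has three phases.

1. **Search.** Start with $P=[K]$. For $j=M,\dots,1$, set $S=\emptyset$ and repeatedly call $P\setminus S$ first, at price $j$, adding any buyer among them to $S$. If $N$ of these probes fail before $N$ succeed, move $S$ to the head and continue. Otherwise stop with $h=j$, leaving $S$ in the pool. If the loop finishes, set $h=0$.
2. **Estimate.** The head has at most $NM$ networks. Put each of their at most $NM^2$ items first in the waterfall for $\lceil(NM^2)^2\ln n\rceil$ steps.
3. **Commit.** Play the empirically best action of the head problem above $h$, with all caps equal to $M$. Then call the pool in sorted order. Each pool network is independently quoted $(h-i)_+$ with probability $2^{-i}$, for $i\ge1$.

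The first two phases take $O(N^3M^6\ln n)=o(n/\log n)$ steps. We claim that the following statements about the final pool and head hold with probability $1-O(1/n)$.

(a) *If $h<M$, then $\max_{a\in P}w_a(h+1)\le N^{-1/2}$ and $\sum_{a\in P}w_a(h+1)\le3$.*

Consider a price at which $N$ probes fail. The subset argument of Appendix A.2 shows that a network of weight above $N^{-1/2}$ remains with probability at most $Ne^{-\sqrt N}$. If the remaining total weight exceeds $3$, then $N$ of at most $2N$ probes failed, each with conditional probability at most $e^{-3}$. This has probability at most $(4/e^3)^N$.

(b) *If $h\ge1$, then $\sum_{a\in P}\min\{w_a(h),1/N\}\ge1/8$.*

Suppose that this sum is smaller when some price is first probed. The number of pool networks whose valuation reaches that price within $2N$ steps is a sum of independent indicators with mean below $N/4$. It reaches $N$ with probability at most $(e/4)^N$.

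(c) *The value of every head action is estimated within one tick.*

By Hoeffding's inequality, each item is estimated within $1/(NM^2)$ except with probability $2/n^2$. An action has at most $NM$ items, and its reward is at most $M$.

A union bound over prices and items proves the claim. Assume now that (a), (b) and (c) hold.

By (a) and (7), $\sum_{a\in P}w_a(h+1+i)\le3e^{-i/2}$ for $i\ge0$. So the highest integer price that any pool network would accept exceeds $h$ by at most $\sum_{i\ge0}3e^{-i/2}\le8$ in expectation. With one tick for rounding,

$$Mf^*\le h+f_H^*+9 .$$

By (b) and (7), for $1\le i<h$,

$$\sum_{a\in P}w_a(h-i)\ge N^{i/M}\sum_{a\in P}\min\{w_a(h),1/N\}\ge e^i/8 .$$

Hence the pool, when reached, earns less than $h-i$ with probability at most $\exp(-(e/2)^i/8)$. These bounds are summable in $i$, so the pool earns $h-O(1)$ in expectation.

By (c), each step of the last phase earns at least $h+f_H^*-O(1)$ in expectation. Its regret is $O(1)$ ticks, and thus $R(n)=O(n/M)=O(n/\log n)$. ∎
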